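# How Many Abstract States Does a Markov Game Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to lower-order terms in the exponent, how far state abstraction can compress a two-player zero-sum Markov game. Suppose that the players have $m_1$ and $m_2$ actions, the discount factor is $\gamma$, and values are normalized to $[0,1]$. We require the equilibria of the abstract game to have duality gap at most $\epsilon$ in the ground game, whatever aggregation weights are used. We prove that the worst-case number of abstract states is
$$\left(\frac{\Theta(1)}{\epsilon\sqrt{1-\gamma}}\right)^{m_1m_2\pm O(m_1+m_2)}.$$
The upper bound comes from a new aggregation criterion. The lower bound holds for all partitions of the state space and all rules for selecting among abstract equilibria. Finally, we show that the product $m_1m_2$ is the price of solving the abstract game exactly. With a small entropy regularizer, the exponent falls to $O(m_1+m_2)$, which is the best possible order when $m_1=m_2$.

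## 1 Introduction

Two-player zero-sum Markov games (TZMGs) are the basic model of competitive reinforcement learning (Shapley 1953; Littman 1994). Their state spaces are often too large to handle directly. State abstraction merges states into classes, solves the smaller game on the classes, and plays the resulting policies in the original game.

For Markov decision processes (MDPs), Abel, Hershkowitz, and Littman (2016) showed that states with close optimal Q-values can be merged safely. Ishibashi, Abe, and Iwasaki (2024) extended this to TZMGs. If minimax Q-values differ by at most $\epsilon'$ within each class, the duality gap is at most $12\epsilon'/(1-\gamma)^3$ for all aggregation weights. Their experiments trace the trade-off between the number of abstract states and the gap.

That trade-off is what makes an abstraction useful, and an error bound for one criterion does not determine it. Rounding Q-values and applying their theorem gives gap $\epsilon$ with $\lceil 12/(\epsilon(1-\gamma)^3)\rceil^{m_1m_2}$ abstract states. A different criterion might need far fewer. We therefore ask for the smallest number over all partitions.

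The answer is governed by
$$\Lambda:=\frac{1}{\epsilon\sqrt{1-\gamma}}.$$
Let $m_1\ge m_2$, and let $c,C$ denote positive absolute constants. Our main results are as follows.

1. Every TZMG has an abstraction with gap $\epsilon$ and at most $(C\Lambda)^{(m_1+6)m_2}$ states (Theorems 1 and 2).
2. Some TZMGs need $(c\Lambda)^{(m_1-2)(m_2-2)}$ states, even if the best abstract equilibrium is always selected (Theorem 3).
3. If the abstract game is solved with entropy regularization, $(C\Lambda\ln m_1m_2)^{6(m_1+m_2)}$ states suffice. When each class is represented by one of its members, $(C\Lambda)^{m_1+m_2+4}$ suffice (Theorem 4). No method can guarantee fewer than $(c\Lambda/m_2)^{2m_2-2}$ (Theorem 5).

Thus an optimal abstraction spends asymptotically $\log\Lambda$ bits per action profile. Regularization reduces this to $O(\log\Lambda)$ bits per action when $\Lambda$ is large.

**Related Literature.** Li, Walsh, and Littman (2006) classified abstraction criteria for MDPs. The closest work on abstraction size is Hutter's (2014) extreme state aggregation. It rounds Q-values and, in our units, uses $O(1/(\epsilon(1-\gamma)^2))^{m}$ states for one agent with $m$ actions. Majeed and Hutter (2021) reduced the dependence on $m$ by splitting each action into a sequence of binary choices, which changes the process. The factor $(1-\gamma)^{-2}$ is tight in additive error bounds for aggregation (Van Roy 2006), so reaching $(1-\gamma)^{-1/2}$ requires a different criterion.

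For games, error bounds for a given approximation were proved by Lagoudakis and Parr (2002), Sandholm and Singh (2012), and Kroer and Sandholm (2018). We know of no earlier matching bounds on the size of TZMG abstractions.

Our proofs use three known ideas. The first is that the total variance along a trajectory is bounded (Lattimore and Hutter 2012; Azar, Munos, and Kappen 2013). The second is that a bounded martingale can have variation of order $\sqrt T$ over $T$ steps (Mertens and Zamir 1977). The third is the stability of quantal response equilibria (McKelvey and Palfrey 1995; Cen, Wei, and Chi 2021).

## 2 Preliminaries

### 2.1 Two-Player Zero-Sum Markov Games

A TZMG is a tuple $\mathcal M=\langle\mathcal S,\mathcal A_1,\mathcal A_2,P,R,\gamma\rangle$ with finite state and action sets, transition probabilities $P(s'|s,a,b)$, rewards $R(s,a,b)\in[0,1]$, and $\gamma\in[0,1)$. Player 1 maximizes and player 2 minimizes. Put $m_i=|\mathcal A_i|$ and $\lambda=1-\gamma$. Exchanging the players and replacing $R$ by $1-R$ gives an equivalent game, so we assume $m_1\ge m_2$.

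A policy is a map $\pi_i:\mathcal S\to\Delta(\mathcal A_i)$. We use the normalized value
$$V^{\pi}(s)=\lambda\,\mathrm E\Big[\sum_{t\ge1}\gamma^{t-1}R(s_t,a_t,b_t)\ \Big|\ s_1=s\Big]\in[0,1].$$
This is $\lambda$ times the value used by Ishibashi et al. We use the standard comparison principle: if $\Phi(s)\le \mathrm E_\pi[\lambda R+\gamma\Phi(s')\mid s]$ for all $s$, then $\Phi\le V^\pi$.

### 2.2 Nash Equilibrium

Write $\operatorname{val}M$ for the value of a matrix game $M$, and $e_a$ for a unit vector. Shapley (1953) showed that the minimax value $V^*$ is the unique solution of
$$V^*(s)=\operatorname{val}Q^*(s),\qquad Q^*_{ab}(s)=\lambda R(s,a,b)+\gamma\sum_{s'}P(s'|s,a,b)V^*(s').$$
A profile is a Nash equilibrium, from all states at once, exactly when both players use optimal strategies of $Q^*(s)$ at every $s$. The duality gap is
$$\mathrm{GAP}(\pi)=\max_{s,\pi_1',\pi_2'}\big(V^{\pi_1',\pi_2}(s)-V^{\pi_1,\pi_2'}(s)\big).$$
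It is at least $V^*(s)-V^{\pi_1,\pi_2'}(s)$ for all $s$ and $\pi_2'$. The *advantage matrix* $D(s)$ has entries $D_{ab}(s)=Q^*_{ab}(s)-V^*(s)\in[-1,1]$.

## 3 State Abstraction

An aggregation function is a surjection $\phi:\mathcal S\to\mathcal S_A$, with classes $G(k)=\phi^{-1}(k)$. A weight function $w:\mathcal S\to[0,1]$ sums to one on each class. For a function $f$ on $\mathcal S$, write $\bar f(k)=\sum_{g\in G(k)}w(g)f(g)$. The abstract TZMG $\mathcal M_A$ has states $\mathcal S_A$, rewards $\bar R$, and transitions
$$P_A(k'|k,a,b)=\sum_{g\in G(k)}w(g)\sum_{s'\in G(k')}P(s'|g,a,b).$$
Its minimax values are $V_A^*$ and $Q_A^*$. An abstract profile $\pi_A$ lifts to the ground profile $\pi_A\circ\phi$.

Let $\epsilon\in(0,1]$. We call $\phi$ **$\epsilon$-sound** if $\mathrm{GAP}(\pi_A^*\circ\phi)\le\epsilon$ for every weight function and every Nash equilibrium $\pi_A^*$ of $\mathcal M_A$. This is the guarantee in the theorems of Ishibashi et al. Let $N(\epsilon,\gamma,m_1,m_2)$ be the least $N$ such that every TZMG with these parameters has an $\epsilon$-sound aggregation function with at most $N$ classes.

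## 4 Abstraction Based on Advantages

### 4.1 Suboptimality and Size

Our criterion separates two tasks. Keeping the abstract values accurate takes high precision, but only in a value and a pair of strategies. Keeping the abstract equilibria accurate involves the whole matrix, but at much lower precision.

**Assumption 1.** For some $\eta\in(0,1]$, each class $G(k)$ has a number $v_k$ and mixed actions $x_k,y_k$ such that, for all $s,s'\in G(k)$ and all $a,b$:

(a) $x_k^\top Q^*(s)e_b\ge v_k-\eta\lambda^2$ and $e_a^\top Q^*(s)y_k\le v_k+\eta\lambda^2$;

(b) $|D_{ab}(s)-D_{ab}(s')|\le\eta\,(\lambda+D_{ab}(s)^2)$.

**Theorem 1.** *An aggregation function satisfying Assumption 1 is $40\eta$-sound.*

**Theorem 2.** *For all $\epsilon\in(0,1]$, $\gamma\in[0,1)$ and $m_1\ge m_2$,*
$$N(\epsilon,\gamma,m_1,m_2)\le (C\Lambda)^{m_1m_2}\lambda^{-3m_2}\le(C\Lambda)^{(m_1+6)m_2}.$$

### 4.2 Proofs for Theorem 1

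**Proof of Theorem 1.** The gap never exceeds one, so assume $\eta\le1/40$. We use two lemmas.

**Lemma 1.** *Under Assumption 1(a), every optimal strategy $x$ of player 1 in $Q_A^*(k)$ satisfies $x^\top\bar D(k)e_b\ge-4\eta\lambda$ for all $b$.*

**Lemma 2.** *Let $0\le\delta\le1/4$. Suppose that for all $s$ and $b$,*
$$\mathrm E_{a\sim\pi_1(s)}D_{ab}(s)\ge-\delta\,\mathrm E_{a\sim\pi_1(s)}\big[\lambda+D_{ab}(s)^2\big].$$
*Then $V^{\pi_1,\pi_2}\ge V^*-4\delta$ for every $\pi_2$.*

Let $s\in G(k)$ and $x=\pi^*_{A,1}(k)$. Averaging (b) over $s'$ gives $D_{ab}(s)\ge\bar D_{ab}(k)-\eta(\lambda+D_{ab}(s)^2)$. By Lemma 1,
$$x^\top D(s)e_b\ge-5\eta\sum_ax_a\big(\lambda+D_{ab}(s)^2\big).$$
Lemma 2 shows that the lifted policy guarantees $V^*-20\eta$. By symmetry, the lifted policy of player 2 concedes at most $V^*+20\eta$. ∎

**Proof of Lemma 1.** Condition (a) is preserved by averaging, so it also holds for $\bar Q^*(k)$. Hence $\operatorname{val}\bar Q^*(k)$ and all $V^*(s)$ with $s\in G(k)$ lie within $\eta\lambda^2$ of $v_k$.

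Let $E=\max_s|V_A^*(\phi(s))-V^*(s)|$. The $(a,b)$ entry of $Q_A^*(k)-\bar Q^*(k)$ is
$$\gamma\sum_{g\in G(k)}w(g)\sum_{s'}P(s'|g,a,b)\big(V_A^*(\phi(s'))-V^*(s')\big),\tag{1}$$
which has absolute value at most $\gamma E$. Therefore $E\le\gamma E+2\eta\lambda^2$, that is, $E\le2\eta\lambda$. Finally,
$$x^\top\bar Q^*(k)e_b\ge V_A^*(k)-E\ge\bar V^*(k)-2E.\qquad∎$$

**Proof of Lemma 2.** Put $\kappa=2\delta$ and $\Phi=V^*+\kappa(V^*)^2-2\kappa$. Fix $s,a,b$. Jensen's inequality gives $Q^*_{ab}(s)^2\le\lambda+\gamma\,\mathrm E\,V^*(s')^2$. Hence
$$\begin{aligned}\mathrm E[\lambda R+\gamma\Phi(s')]-\Phi(s)&\ge Q^*_{ab}(s)+\kappa Q^*_{ab}(s)^2-\kappa\lambda-2\kappa\gamma-\Phi(s)\\&=(1+2\kappa V^*(s))D_{ab}(s)+\kappa\big(\lambda+D_{ab}(s)^2\big).\end{aligned}$$
Since $1\le1+2\kappa V^*(s)\le2$, the average of the right side over $a\sim\pi_1(s)$ is nonnegative. The comparison principle yields $V^{\pi_1,\pi_2}\ge\Phi\ge V^*-4\delta$. ∎

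### 4.3 Proofs for Theorem 2

**Proof of Theorem 2.** Put $\eta=\epsilon/40$, $\beta=\eta\lambda^2$, $\omega=\beta/(4m_2^2)$, and $n=m_1m_2$. The square root of the horizon comes from the following quantizer.

**Lemma 3.** *The real line can be cut into $K=\lceil2\pi/(\eta\sqrt\lambda)\rceil$ intervals, each of length at least $\eta\lambda/2$, with these properties.*

*(i) If $t,t'\in[-1,1]$ lie in the same interval, then $|t-t'|\le\eta(\lambda+t^2)$.*

*(ii) An affine subspace of $\mathbb R^n$ of dimension $j$ meets at most $2^nK^j$ products of intervals.*

For each state $s$, choose optimal strategies $x,y$ of $Q^*(s)$ whose supports $I,J$ have at most $m_2$ elements. Basic solutions of the matrix game have this property (Shapley and Snow 1950). Record the following data:

- the sets $I$ and $J$;
- points $\hat x,\hat y$ within $\ell_1$-distance $\omega$ of $x,y$, taken from fixed nets of $\Delta(I),\Delta(J)$;
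- a point $\hat v$ within $\beta/2$ of $V^*(s)$, taken from a fixed grid;
- the interval containing each entry of $D(s)$.

Merge states with equal records. Assumption 1 holds, so this aggregation is $\epsilon$-sound.

To count the records, fix $I,J$ and put $r=|I|+|J|-1\le2m_2$. A simplex of dimension $j$ has an $\omega$-net of size $(5/\omega)^j$, so there are at most $(5/\omega)^r$ triples $(\hat x,\hat y,\hat v)$. Fix one, and fix $a_0,b_0$ with $\hat x_{a_0},\hat y_{b_0}\ge1/m_2$.

Complementary slackness gives $e_a^\top D(s)y=0$ for $a\in I$ and $x^\top D(s)e_b=0$ for $b\in J$. We adjust $D(s)$ to a matrix $D'$ satisfying
$$e_a^\top D'\hat y=0\quad(a\in I\setminus\{a_0\}),\qquad\hat x^\top D'e_b=0\quad(b\in J).$$
For the first group, change each entry $(a,b_0)$ by at most $m_2\omega$. For the second, change each entry $(a_0,b)$ by at most $2m_2^2\omega\le\eta\lambda/2$. This does not disturb the first group. The same procedure can reach any right-hand sides, so the $r$ equations are independent.

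Thus $D'$ lies in a fixed subspace of dimension $n-r$. Each entry of $D(s)$ lies in the same interval as that of $D'$ or in an adjacent one. By Lemma 3, the number of records is at most
$$2^{m_1+m_2}\max_{r\le2m_2}\,(5/\omega)^r\,6^nK^{n-r}.$$
Now $5/\omega\le20m_2^2K\lambda^{-3/2}$, $(20m_2^2)^{2m_2}\le C^n$, and $K\le C\Lambda$. This proves the first bound. The second follows from $\lambda^{-1}\le\Lambda^2$. ∎

**Proof of Lemma 3.** Cut the range of $\vartheta(t)=\arctan(t/\sqrt\lambda)$ at steps of $\eta\sqrt\lambda/2$, assigning each cut point to the interval on its right. The length bound follows from $\vartheta'\le\lambda^{-1/2}$.

For (i), we have
$$\frac{\sqrt\lambda\,|t-t'|}{\sqrt{(\lambda+t^2)(\lambda+t'^2)}}=|\sin(\vartheta(t)-\vartheta(t'))|\le\frac{\eta\sqrt\lambda}2.$$
The AM–GM inequality and $t'^2\le t^2+2|t-t'|$ give $|t-t'|\le\frac\eta2(\lambda+t^2+|t-t'|)$. Since $\eta\le1$, (i) follows.

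For (ii), let $f(n,j)$ be the maximum count over subspaces of dimension at most $j$. Clearly $f(n,0)=f(0,j)=1$. If the last coordinate is constant on the subspace, the count is at most $f(n-1,j)$. Otherwise, fix the intervals of the first $n-1$ coordinates. The last coordinate then ranges over a convex set, which contains a cut point for each interval it meets after the first. Fixing the last coordinate at a cut point lowers the dimension. Hence $f(n,j)\le f(n-1,j)+Kf(n-1,j-1)$, and (ii) follows by induction. ∎

## 5 A Matching Lower Bound

### 5.1 Suboptimality of All Smaller Abstractions

**Theorem 3.** *Let $m_1\ge m_2\ge3$, $\gamma\in[0,1)$ and $\epsilon<1/102$. There is a TZMG with the following property. For every aggregation function $\phi$ with fewer than $(c\Lambda)^{(m_1-2)(m_2-2)}$ classes, there is a weight function under which every abstract Nash equilibrium $\pi_A^*$ has $\mathrm{GAP}(\pi_A^*\circ\phi)>\epsilon$. The weights are supported on at most two states per class.*

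For $\epsilon<1/102$, Theorems 2 and 3 give
$$\log N(\epsilon,\gamma,m_1,m_2)=(1+o(1))\,m_1m_2\log\Lambda\qquad(m_2,\Lambda\to\infty).$$

The proof has three steps. A random walk amplifies one-step losses by $\lambda^{-1/2}$. The optimal strategies at each state form a polytope with about $m_1m_2$ parameters. Averaging two states of a class then forces the abstract equilibrium to any chosen vertex of their polytope.

### 5.2 Proofs for Theorem 3

**Proof of Theorem 3.**

*Step 1: the walk game.* Let $(B_z)_{z\in Z}$ be a finite family of matrices with value zero and entries in $[-1,1]$. Let $L=\lfloor\lambda^{-1/2}\rfloor$ and $\rho\in[1/2,1]$. The *walk game* has states $(i,z)$ for levels $0<i<2L$ and $z\in Z$. It also has absorbing states at levels $0$ and $2L$, with rewards $0$ and $1$.

At $(i,z)$, actions $(a,b)$ earn $(i+\rho B_z(a,b))/(2L)$. The next level is $i\pm1$ with probability $(1\pm B_z(a,b))/2$, and the next $z$ is uniform and independent. Shapley's equation gives
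$$V^*(i,z)=\frac i{2L},\qquad D(i,z)=\frac{\lambda\rho+\gamma}{2L}B_z.$$
Let $\nu$ be uniform on the states $(i,z)$ with $|i-L|\le L/2$. Define the one-step loss of player 1 by $\ell_1(i,z)=-\min_b\pi_1(i,z)^\top B_ze_b\in[0,1]$.

**Lemma 4.** *Every profile $\pi$ of a walk game satisfies $\mathrm{GAP}(\pi)\ge\frac1{102}\min\{\mathrm E_\nu\ell_1/\sqrt\lambda,\,1\}$.*

*Step 2: the polytopes.* Let $n_1\ge n_2\ge1$ and $q\ge1$ be integers, and put $d=n_1n_2$. For $\theta\in[0,q]^{n_1\times n_2}$, set
$$t_{bb}=1+\frac{\theta_{bb}}{8q},\qquad t_{ab}=\frac98+\frac{\theta_{ab}}{8q}\quad(a\ne b).$$
Define a matrix $F(\theta)$ with rows $0,\dots,n_1$ and columns $1,\dots,n_2$ by
$$F_{0b}=1,\qquad F_{bb}=-t_{bb},\qquad F_{ab}=-2(t_{ab}-t_{bb})\quad(a\notin\{0,b\}).$$
Let $X(\theta)$ be the polytope of probability vectors $p$ with $p^\top F(\theta)\ge0$. It contains $e_0$. The *violation* $\operatorname{viol}(p,\theta)=\max_b(-p^\top F(\theta)e_b)_+$ is convex in $p$.

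**Lemma 5.** *For each $\theta$ and each of its $d$ positions $(a,b)$, there is $p^{ab}(\theta)\in X(\theta)$ such that, for all $\theta'$,*
$$\operatorname{viol}(p^{ab}(\theta),\theta')\ge\frac{(\theta'_{ab}-\theta_{ab})_+}{24q}.$$
*Moreover, $e_1^\top F(\theta)\le0$ and $\operatorname{viol}(e_1,\theta)\ge1$ for all $\theta$.*

Choose $(a,b)$ uniformly and write $p^{ab}(\theta)$ as an average of vertices. By convexity, this gives a random vertex $p$ of $X(\theta)$ such that, for all $\theta'$,
$$\mathrm E\operatorname{viol}(p,\theta')\ge\frac1{24qd}\sum_{a,b}(\theta'_{ab}-\theta_{ab})_+.\tag{2}$$
The constant choice $p=e_1$ also satisfies (2).

*Step 3: forcing a vertex.* Take $n_i=m_i-2$. Add one row to $F(\theta)$, and write a mixed action as $x=(x_*,x')$, where $x_*$ is the mass on the new row. For $W\in[0,1]$ and $U\in[0,1]^{n_1+1}$, put
$$g_U(x)=x_*-\sum_a(1+U_a)x'_a.$$
For $z=(\theta,W,U)$, define the $m_1\times m_2$ matrix $B_z$ by
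$$4\,x^\top B_z=\big(x'^\top F(\theta),\ (1+W)g_U(x),\ -g_U(x)\big).$$
Its entries lie in $[-1,1]$. A vector $o$ *exposes* $p\in X(\theta)$ if $o^\top p=0$ and $o^\top p'<0$ for all other $p'\in X(\theta)$.

**Lemma 6.** *Both $B_z$ and $-B_z$ have value zero. Let $\bar B$ be the average of the matrices with parameters $(\theta,W,U)$ and $(\theta,W+t,U-to)$, where $t\ne0$.*

*(i) If $o$ exposes $p$, then $\operatorname{val}\bar B=0$, and player 1's unique optimal strategy has $x'=\mu p$ with $\mu\ge1/3$.*

*(ii) If $o=\mathbf 1-e_1$, the same conclusion holds for $-\bar B$ with $p=e_1$.*

*Step 4: the ground game.* Let $q=\lfloor\Lambda/(3\cdot10^5)\rfloor$ and $c=10^{-7}$. The theorem is vacuous unless $c\Lambda>1$. In that case it suffices to treat aggregation functions with $|\mathcal S_A|\le\frac12(q/8)^d$.

Let $\theta$ range over $\{0,\dots,q-1\}^d$. Each $X(\theta)$ is a rational polytope in the simplex, so each vertex has an integer exposing vector. Let $\mathcal O$ contain one such vector for every vertex of every $X(\theta)$, together with $\mathbf 1-e_1$. Let the coordinates of $(W,U)$ range over $\{0,1/T,\dots,(T-1)/T\}$, where
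$$T=8q^{d+1}\sum_{o\in\mathcal O}(1+\|o\|_1).$$
This defines $Z$. The ground game is the corresponding walk game, with $\rho$ chosen as follows.

Given $\phi$ and one representative per class, consider the abstract game with these point weights and with every $B_z$ replaced by zero. It is a Markov chain with rewards, and its value $u$ does not depend on $\rho$. Let $u_j$ be the average of $u\circ\phi$ over level $j$. If the representative of class $k$ is at an interior level $i$, put
$$\kappa_k=\frac{\lambda\rho}{2L}+\frac\gamma2(u_{i+1}-u_{i-1}).$$
There are finitely many partitions and choices of representatives. We can therefore fix $\rho\in[1/2,1]$ so that no $\kappa_k$ is ever zero.

*Step 5: the weights.* Fix $\phi$. Call a state $(i,\theta,W,U)$ *paired* if, for every $o\in\mathcal O$, its class contains a state $(i,\theta,W+t,U-to)$ with $t\ne0$.

Fix $i,\theta,o$, and split the grid of $(W,U)$ into lines in direction $(1,-o)$. Counting the first point of each line shows that the number of lines is at most a fraction $(1+\|o\|_1)/T$ of the number of points. On each line, at most $|\mathcal S_A|\le q^d$ points are alone in their class. Hence
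$$\nu(\text{unpaired states})\le\frac1{8q}.\tag{3}$$

For each class of positive $\nu$-measure, independently draw a representative $r_k$ from $\nu$ conditioned on the class. Choose the other representatives arbitrarily. These choices determine $u$ and the numbers $\kappa_k$. If $r_k$ is absorbing or unpaired, give it weight one. Otherwise choose $p_k$ and $o$ as follows.

- If $\kappa_k>0$, draw a vertex $p_k$ of $X(\theta(r_k))$ as in (2), and let $o\in\mathcal O$ expose it.
- If $\kappa_k<0$, take $p_k=e_1$ and $o=\mathbf 1-e_1$.

Give weight $1/2$ each to $r_k$ and a partner in direction $(1,-o)$.

Partners are on the same level. So, with continuation values $u$, the abstract stage matrix of a class with an interior representative is $u(k)+\kappa_k\bar B_k$, where $\bar B_k$ is the weighted average of its matrices. By Lemma 6, its value is $u(k)$. For an absorbing representative, the stage matrix is the constant $u(k)$. Thus $u$ solves Shapley's equation and $V_A^*=u$.

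When $r_k$ is paired, Lemma 6 now determines the action of player 1 in every abstract equilibrium. For each interior state $s\in G(k)$, the lifted policy therefore has
$$\ell_1(s)\ge\tfrac1{12}\operatorname{viol}(p_k,\theta(s)).\tag{4}$$

*Step 6: the loss.* Draw $s\sim\nu$ independently, and put $r=r_{\phi(s)}$. An $\ell_1$-ball of radius $d$ in $\mathbb Z^d$ has at most $2^d\binom{2d}d\le8^d$ points. Since $\theta(s)$ is uniform and independent of the list of representatives,
$$\Pr\big[\|\theta(s)-\theta(r)\|_1\le d\big]\le|\mathcal S_A|(8/q)^d\le\tfrac12.$$
The pair $(s,r)$ is exchangeable, so
$$\mathrm E\,\frac1d\sum_{a,b}(\theta_{ab}(s)-\theta_{ab}(r))_+=\frac{\mathrm E\|\theta(s)-\theta(r)\|_1}{2d}\ge\frac14.$$
By (3), the event that $r$ is unpaired contributes at most $1/8$ to this expectation.

Count the right side of (4) as zero on classes with unpaired representatives. By (2), its expected $\nu$-average is at least $1/(12\cdot24q\cdot8)=1/(2304q)$. This average depends only on the choices in Step 5. Some choice of weights therefore gives $\mathrm E_\nu\ell_1\ge1/(2304q)$ for every abstract equilibrium. Since $102\cdot2304\,q<\Lambda$, Lemma 4 gives a gap greater than $\epsilon$. ∎

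**Proof of Lemma 4.** Let $\alpha_i$ be the average of $\ell_1$ over level $i$, and let $\alpha=\mathrm E_\nu\ell_1$. Let $\pi_2'$ always choose a column attaining $\ell_1$. The average $e(i)$ of $V^*-V^{\pi_1,\pi_2'}$ over level $i$ vanishes at $0$ and $2L$, and satisfies
$$e(i)=\frac{(\lambda\rho+\gamma)\alpha_i}{2L}+\gamma\Big(\frac{1-\alpha_i}2e(i+1)+\frac{1+\alpha_i}2e(i-1)\Big).\tag{5}$$
We construct a subsolution of (5).

At least $L$ levels satisfy $|i-L|\le L/2$. So there are numbers $0\le\sigma_i\le\alpha_i/(8L)$, supported on those levels, with
$$8L\sum_i\sigma_i=S:=\min\{L\alpha,1/2\}.$$
Let $f\ge0$ solve
$$f(i)=\sigma_i+\tfrac\gamma2\big(f(i+1)+f(i-1)\big),\qquad f(0)=f(2L)=0.\tag{6}$$
The increments $\Delta_i=f(i+1)-f(i)$ satisfy $\Delta_{2L-1}\le0$ and
$$\gamma(\Delta_i-\Delta_{i-1})=2(\lambda f(i)-\sigma_i)\ge-2\sigma_i.$$
Hence $\gamma\Delta_i\le2\sum_j\sigma_j\le1/(8L)$ for all $i$. The right side of (5), evaluated at $f$, is therefore at least
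$$\frac{\alpha_i}{4L}+\frac\gamma2\big(f(i+1)+f(i-1)\big)-\frac{\alpha_i}{8L}\ge f(i).$$
Since (5) is the fixed-point equation of a monotone contraction, $e\ge f$.

Multiply (6) by $\psi_i=\sin(\pi i/2L)$ and sum. As $\psi_i\ge1/\sqrt2$ on the support of $\sigma$,
$$\Big(1-\gamma\cos\frac\pi{2L}\Big)\sum_i\psi_if(i)=\sum_i\psi_i\sigma_i\ge\frac S{8\sqrt2L}.$$
The first factor is at most $\lambda+\pi^2/(8L^2)\le9/(4L^2)$, and $\sum_i\psi_i\le2L$. Thus $\mathrm{GAP}(\pi)\ge\max f\ge S/51$. The lemma follows from $L\ge1/(2\sqrt\lambda)$. ∎

**Proof of Lemma 5.** We have $F_{bb}\in[-9/8,-1]$, and $F_{ab}\in[-1/2,0]$ for $a\notin\{0,b\}$. This gives the claims about $e_1$.

Consider the vector $t_{bb}e_0+e_b$ if $a=b$, and $t_{ab}e_0+e_b+\frac12e_a$ otherwise. Its payoff in column $b$ of $F(\theta')$ is $(\theta_{ab}-\theta'_{ab})/(8q)$. Its payoff in any other column is at least $1-\frac12$ in the first case and $\frac98-\frac12-\frac9{16}$ in the second. Both are positive. Its total mass is less than $3$, so normalizing it gives $p^{ab}(\theta)$. ∎

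**Proof of Lemma 6.** In $\pm B_z$, no strategy earns a positive payoff in both of the last two columns. A strategy with $g_U(x)=0$ guarantees zero in $B_z$ if $x'\propto e_0$, and in $-B_z$ if $x'\propto e_1$. So both values are zero.

Let $\bar W,\bar U$ be the averaged parameters and put $g=g_{\bar U}(x)$. Expanding the product gives
$$4\,x^\top\bar B=\Big(x'^\top F(\theta),\ (1+\bar W)g+\tfrac{t^2}4o^\top x',\ -g\Big).$$

In case (i), suppose all coordinates are nonnegative. The first block gives $o^\top x'\le0$, and the last coordinate gives $g\le0$. The middle coordinate then forces $g=o^\top x'=0$.

In case (ii), suppose all coordinates are nonpositive. Then $g\ge0$ and $o^\top x'\ge0$, and again both must vanish.

In either case $x'=\mu p$, and $g=0$ determines $\mu=1/(2+\bar U^\top p)\ge1/3$. This strategy guarantees exactly zero, and every other strategy guarantees less. ∎

## 6 Extensions

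We now ask which changes to the procedure remove the exponent $m_1m_2$. The proofs of Theorems 4–6 are in the appendix. They assume $m_2\ge2$.

**Regularized abstract games.** Lemma 6 relies on the discontinuity of exact equilibria, which suggests smoothing them. Let $h$ be the entropy and put
$$f_M(x,y)=x^\top My+\tau h(x)-\tau h(y),\qquad\tau=\frac{\epsilon\lambda}{2\ln(m_1m_2)}.$$
This function has a unique saddle point, whose value we denote by $\operatorname{val}_\tau M$. Shapley's equation with $\operatorname{val}_\tau$ in place of $\operatorname{val}$ is still a contraction. The *regularized equilibrium* plays the saddle points of its solution.

**Theorem 4.** *Every TZMG has aggregation functions of the following sizes for which the regularized equilibrium of $\mathcal M_A$ lifts to a profile with gap at most $\epsilon$:*

*(i) $(C\Lambda^6\ln(m_1m_2))^{m_1+m_2-1}$ classes, for all weight functions;*

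*(ii) $(C\Lambda)^{m_1+m_2+4}$ classes, for all weight functions supported on one state per class.*

For $m$ actions per player, fixed $\gamma$ and fixed small $\epsilon$, exact solving thus needs $2^{\Theta(m^2)}$ abstract states. Regularized solving needs only $2^{O(m\log\log m)}$.

**Arbitrary solution methods.** The next bound applies however the abstract policies are obtained. For $m_1=m_2$, it matches the exponent in Theorem 4(ii) up to an additive $6$.

**Theorem 5.** *Let $\epsilon<1/102$. In some TZMG, every profile $\pi_A\circ\phi$ with gap at most $\epsilon$ has $|\mathcal S_A|\ge(c\Lambda/m_2)^{2m_2-2}$. Conversely, every TZMG has such a profile with $|\mathcal S_A|\le2^{m_1}(C\Lambda)^{2m_2-2}$.*

**Chosen weights.** Theorem 3 lets the designer select the equilibrium. Letting the designer select the weights instead does not remove the product either.

**Theorem 6.** *For each $\epsilon$ and $\gamma$ there is a TZMG with the following property. If all abstract Nash equilibria of a pair $(\phi,w)$ lift with gap at most $\epsilon$, then $|\mathcal S_A|\ge(c/\epsilon)^{(m_1-1)(m_2-1)-1}$.*

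**One player.** The growth of the exponent requires an opponent. If $m_2=1$, merge states that share an optimal action, the set $\{a:D_a(s)\ge-\epsilon\lambda\}$, and a value interval of length $\epsilon\lambda^2/2$. Assumption 1(a) holds with $\eta=\epsilon/4$. By Lemma 1, every optimal abstract action lies in the shared set, so the loss is at most $\epsilon$. Hence $N(\epsilon,\gamma,m_1,1)\le m_12^{m_1}\lceil2/(\epsilon\lambda^2)\rceil$, which is linear in $1/\epsilon$.

## 7 Conclusion

This paper identified the leading-order size of sound abstractions of TZMGs, and showed that regularization replaces the product of the action counts by their sum in the exponent. Two limitations remain. The exponents in Theorems 2 and 3 differ by $O(m_1+m_2)$, so the exact rate for small action sets is open. Also, like other value-based criteria, our constructions use the solution of the ground game. They determine how small an abstraction can be and do not address the cost of finding it.

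## A Proofs for Theorem 4

Write $d_H(x,x')=\|\sqrt x-\sqrt{x'}\|_2$. We use the standard inequalities $\|x-x'\|_1\le2d_H(x,x')$ and $d_H(x,x')^2\le\mathrm{KL}(x\|x')$. Covering the unit sphere shows that the simplex on $m$ actions splits into $(C/\zeta)^{m-1}$ cells of $d_H$-diameter at most $\zeta$, for any $\zeta\in(0,1]$.

**Lemma 7.** *If $d_H(\pi_1(s),\pi_1'(s))\le\xi\le1$ for all $s$, then $|V^{\pi_1,\pi_2}-V^{\pi_1',\pi_2}|\le\xi/\sqrt\lambda$ for all $\pi_2$. The same holds with the players exchanged.*

**Proof of Lemma 7.** The affinity $\sum\sqrt{pp'}$ of the two laws of the first $t$ steps is at least $(1-\xi^2/2)^t$, by induction on $t$. Their total variation distance is therefore at most $\sqrt{1-(1-\xi^2/2)^{2t}}\le\xi\sqrt t$. Jensen's inequality gives $\lambda\sum_t\gamma^{t-1}\xi\sqrt t\le\xi/\sqrt\lambda$. ∎

**Proof of Theorem 4.** Let $V_\tau$, $Q_\tau$ and $(x_s,y_s)$ be the regularized values, stage matrices and saddle points of the ground game. The first-order conditions give, for all $x,y$,
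$$f_{Q_\tau(s)}(x_s,y)=V_\tau(s)+\tau\mathrm{KL}(y\|y_s),\qquad f_{Q_\tau(s)}(x,y_s)=V_\tau(s)-\tau\mathrm{KL}(x\|x_s).\tag{7}$$
In particular, $x_s^\top Q_\tau(s)e_b\ge V_\tau(s)-\tau\ln m_1$ and $e_a^\top Q_\tau(s)y_s\le V_\tau(s)+\tau\ln m_2$. By the comparison principle, this profile has gap at most $\tau\ln(m_1m_2)/\lambda=\epsilon/2$. Also $|\operatorname{val}_\tau-\operatorname{val}|\le\tau\ln m_1$, so $\|V_\tau-V^*\|_\infty\le1/2$. Thus $V_\tau$ and $Q_\tau$ take values in $[-1/2,3/2]$.

Put
$$\xi=\frac{\epsilon\sqrt\lambda}8,\qquad\beta=\frac{\lambda\tau\xi^2}4=\frac{\epsilon^3\lambda^3}{512\ln(m_1m_2)}.$$
Let $\zeta=\beta/2$ in case (i) and $\zeta=\xi$ in case (ii). Merge states that share an interval of length $\beta$ for $V_\tau(s)$ and cells of diameter $\zeta$ for $x_s$ and $y_s$. There are at most $\lceil2/\beta\rceil(C/\zeta)^{m_1+m_2-2}$ classes. Since $(\epsilon\lambda)^{-3}\le\Lambda^6$, both size bounds follow.

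Fix a class $k$, and let $\bar x,\bar y,\bar Q,\bar V$ be the weighted averages of $x_g,y_g,Q_\tau(g),V_\tau(g)$. For $g$ of positive weight, $\|\bar x-x_g\|_1\le\beta$ and $\|\bar y-y_g\|_1\le\beta$. In case (ii) these distances are zero. Averaging (7) and using the concavity of $h$ gives
$$\begin{aligned}f_{\bar Q}(\bar x,y)&\ge\bar V-\beta+\tau\sum_gw(g)\mathrm{KL}(y\|y_g),\\ f_{\bar Q}(x,\bar y)&\le\bar V+\beta-\tau\sum_gw(g)\mathrm{KL}(x\|x_g).\end{aligned}\tag{8}$$
Hence $|\operatorname{val}_\tau\bar Q-V_\tau(s)|\le2\beta$ for all $s\in G(k)$.

Let $E$ be the largest absolute difference between $V_\tau(s)$ and the regularized abstract value at $\phi(s)$. As in (1), the abstract stage matrix $M$ at $k$ is within $\gamma E$ of $\bar Q$. So $E\le\gamma E+2\beta$, that is, $E\le2\beta/\lambda$.

Let $(x,y)$ be the saddle point of $f_M$. Then $f_M(\bar x,y)\le f_M(x,\bar y)$, and (8) yields
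$$\tau\sum_gw(g)\big(\mathrm{KL}(x\|x_g)+\mathrm{KL}(y\|y_g)\big)\le2\beta+2\gamma E\le\frac{4\beta}\lambda=\tau\xi^2.$$
Some $g\in G(k)$ therefore has $d_H(x,x_g)\le\xi$ and $d_H(y,y_g)\le\xi$. For every $s\in G(k)$, the corresponding distances are at most $\xi+\zeta\le2\xi$. By Lemma 7, the lifted profile has gap at most $\epsilon/2+4\xi/\sqrt\lambda=\epsilon$. ∎

## B Proofs for Theorem 5

**Lemma 8.** *For $z\in\mathbb R^n$, at most $4^{n-1}$ integer vectors $j$ satisfy $j\le z+\mathbf 1$ and $\sum_aj_a=\sum_az_a$.*

**Proof of Lemma 8.** The vector $\lfloor z\rfloor+\mathbf 1-j$ is nonnegative and integral, with a fixed sum of at most $n$. There are at most $\binom{2n-1}{n-1}\le4^{n-1}$ such vectors. ∎

**Proof of Theorem 5.** Put $m=m_2$. For the upper bound, take a ground equilibrium with supports of size at most $m$. Round each mixed action within a cell of $d_H$-diameter $\epsilon\sqrt\lambda/2$ on a face with $m$ vertices, and apply Lemma 7.

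For the lower bound, let $K=\lfloor\Lambda/4000\rfloor$. The claim is trivial for small $c$ unless $K\ge1$. Let $\mathcal P$ consist of the vectors $\frac1{2m}\mathbf 1+\frac j{2K}$, where $j\in\mathbb Z_{\ge0}^m$ has sum $K$. Then $|\mathcal P|\ge(K/m)^{m-1}$. For $z=(x^*,y^*)\in\mathcal P^2$, define $B_z$ on mixed actions by
$$x^\top B_zy=\tfrac12(x-x^*)^\top(y-y^*).$$
It has value zero and entries in $[-1,1]$. Any further actions of player 1 are copies of the first, and we identify them with it. Take the walk game with $\rho=1$.

With $u=x-x^*$, the one-step loss of $x$ is
$$\ell_1=\tfrac12\sum_by_b^*(u_b-\min u)\ge-\tfrac14\min u,$$
because $y_b^*\ge1/(2m)$ and $\sum_bu_b=0$. Similarly, $\ell_2:=\max_ae_a^\top B_zy\ge\frac14\max(y-y^*)$. By Lemma 8, applied with signs reversed for $y$, a fixed pair $(x,y)$ has $\ell_1+\ell_2\le1/(8K)$ for at most $16^{m-1}$ values of $z$.

Suppose $|\mathcal S_A|\,16^{m-1}\le|\mathcal P|^2/2$. Then $\mathrm E_\nu[\ell_1+\ell_2]\ge1/(16K)>204/\Lambda$. Exchanging the players and reversing the levels gives another walk game, so Lemma 4 also applies to $\ell_2$. It follows that the gap exceeds $\epsilon$. A gap of at most $\epsilon$ therefore requires $|\mathcal S_A|\ge(K/(8m))^{2m-2}$. ∎

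## C Proof of Theorem 6

Use the matrices $F(\theta)$ of Section 5 with $n_i=m_i-1$, $d=n_1n_2$, and $q=\lfloor1/(96\epsilon)\rfloor$. The claim is trivial for small $c$ unless $q\ge1$.

At least $q^{d-1}/d$ vectors in $\{0,\dots,q-1\}^d$ share one coordinate sum. Make each of them an absorbing state with reward matrix $\frac12+\frac14[\,0\mid F(\theta)\,]$, where $0$ is a zero column. Every state has value $1/2$.

Since $F$ is affine, each abstract state is an absorbing state of the same form, with the averaged parameter $\bar\theta$. Each $p^{ab}(\bar\theta)$ from Lemma 5 is therefore played in some abstract equilibrium. At a member $\theta$ of the class, it loses at least $(\theta_{ab}-\bar\theta_{ab})/(96q)$.

If all equilibria have gap at most $\epsilon$, every member satisfies $\theta\le\bar\theta+\mathbf 1$. By Lemma 8, each class then has at most $4^{d-1}$ members. Hence $|\mathcal S_A|\ge(q/4)^{d-1}/d\ge(q/8)^{d-1}$. ∎
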